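# Local Projections Do Not Need Stable VARs: Sharp Horizon Limits for High-Dimensional Granger Causality

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how far ahead Gaussian inference on Granger causality is possible in a sparse vector autoregression (VAR) of unknown persistence. Dettaa and Wang (2024) prove asymptotic normality of a de-biased two-stage estimator for one pair of variables, at a fixed horizon, in a stable system. We modify their estimator and remove all three restrictions. The resulting $t$ and Wald tests allow unit roots, cointegration and growing horizons, and the $t$ tests can be applied to all links simultaneously. They need neither a HAC correction nor a fourth-order orthogonality condition. With $d\ge n^{c}$ series, $n$ observations and $k$ coefficients per equation, they are valid in a broad class of integrated systems at all horizons $h=o\{n/(k\log d)^2\}$. A minimax lower bound shows that no procedure with standard errors of the usual order can extend this range.

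## 1 Introduction

This paper develops inference for high-dimensional local projections (LPs) when the data are persistent and the horizon is long. The two features belong together, since distant effects are large only when shocks die out slowly.

Our starting point is the main theorem of Dettaa and Wang (2024), henceforth DW. They assume that the VAR is sparse, leave the LP coefficients unrestricted, and use VAR residuals as instruments. Their theorem requires geometrically decaying impulse responses and treats a fixed horizon and a single pair of variables. We make three contributions.

First, we establish Gaussian inference without stability, uniformly over horizons $h\le H$. For a class of integrated systems, the growth restriction is
$$
H\,\{k\log(dn)\}^2=o(n).\tag{1.1}
$$
The procedure does not use the number, location or direction of the unit roots. The Wald test keeps its $\chi^2$ limit even when the eigenvalues of the covariance matrix have different orders.

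Second, we show that (1.1) is sharp when $d$ grows at least polynomially in $n$. Two series can error-correct toward a few random walks hidden among many, while the system remains indistinguishable from independent random walks. This forces an error of order $Hk\log d/n$, which reaches the usual LP standard error $\sqrt{H/n}$ exactly where (1.1) fails.

Third, our expansion holds for all pairs and horizons at once, which gives familywise error control for Granger-causal networks. The result also improves on DW in stable systems. Their fourth-order orthogonality condition is dropped, and the factor $k_Uk_A^{3.5}$ in their growth condition becomes $k_A^2$.

These gains have two costs. We assume conditionally sub-Gaussian innovations with nondegenerate conditional covariance, whereas the high-level assumptions of DW also permit heavier tails. Our first stage uses subset selection, which is harder to compute than the LASSO.

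*Relevant literature.* In fixed dimension, LP inference that is uniform in persistence and horizon is developed by Montiel Olea and Plagborg-Møller (2021), Dufour and Wang (2024) and Xu (2026). In high dimension, Krampe, Paparoditis and Trenkler (2023), Adamek, Smeekes and Wilms (2024), Cha (2024) and DW treat weakly dependent data at fixed horizons. Gao, Liu and Peng (2026) let the horizon grow, assuming summable responses and sparse LP coefficients. Hecq, Margaritella and Smeekes (2023) allow unit roots at horizon one, under high-level conditions on the first stage. We know of no earlier result that combines high dimension, unit roots and long horizons, and of no lower bound for this setting.

We borrow several ideas. The instruments come from Dufour and Wang (2024), and de-biasing around a VAR plug-in comes from Krampe et al. (2023) and DW. The martingale ordering of the score is due to Xu (2026). Our first-stage analysis uses self-normalized bounds (Abbasi-Yadkori, Pál and Szepesvári, 2011) and the small-ball method (Simchowitz et al., 2018); see Ziemann et al. (2023) for sparse autoregressions. The lower bound uses a sparse-mixture argument, as in Cai and Guo (2017). Its alternatives resemble the order flow in Kyle (1985), which tracks a hidden value but is a random walk when observed alone.

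*Outline.* Section 2 describes the problem, Section 3 the estimator and Section 4 the theory. Section 5 concludes, and the Appendix contains the proofs.

*Notation.* The constants $c,C>0$ do not depend on $n$, and $a\lesssim b$ means $a\le Cb$. We write $\iota_r$ for a coordinate vector and $\|\cdot\|_0$ for the number of nonzero entries. The matrix norms $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ are induced norms, and $\|\cdot\|_{\max}$ is the largest absolute entry. For a finite sequence $B=(B_m)$ of vectors or matrices, $|B|_1$ and $|B|_2$ are the $\ell_1$ and $\ell_2$ norms of all its entries. For vectors, $|B|_{1,2}=\sum_r(\sum_mB_{m,r}^2)^{1/2}$, so that $|B|_2\le|B|_{1,2}\le|B|_1$. "With probability approaching one" is abbreviated w.p.a.1. Finally,
$$
\ell=\log(dn),\qquad \lambda=\sqrt{\ell/n},\qquad \varepsilon=\sqrt k\,\lambda .
$$

## 2 Econometric motivations

### 2.1 Local projections and Granger causality at horizon $h$

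We observe $w_{1-p},\dots,w_n\in\mathbb R^d$ from
$$
w_t=A_1w_{t-1}+\dots+A_pw_{t-p}+u_t,\qquad t=1,\dots,n,
$$
where $p$ is fixed. Let $W_t=(w_t',\dots,w_{t-p+1}')'$, let $\mathbf A$ be the companion matrix, and put $J=(I_d,0,\dots,0)$ and $\Psi_m=J\mathbf A^mJ'$. We write equation $r$ as $w_{t,r}=\pi_r'W_{t-1}+u_{t,r}$.

For an outcome $y_t=w_{t,i}$, the LP is
$$
y_{t+h}=\beta_h'W_t+e_{t,h},\qquad \beta_h'=\iota_i'J\mathbf A^h,\qquad e_{t,h}=\sum_{l=0}^{h-1}\psi_l'u_{t+h-l},\qquad\psi_l=\Psi_l'\iota_i .
$$
The coefficients on the $p$ lags of variable $j$ are $\beta_{1,h}=R\beta_h$, where $R=I_p\otimes\iota_j'$. Non-causality from $j$ to $i$ at horizon $h$ is the hypothesis $\beta_{1,h}=0$. We suppress $(i,j)$ and write $\psi=(\psi_l)_{0\le l<h}$.

### 2.2 Stationary arguments do not extend to persistent systems

Three difficulties arise.

First, the DW estimator inverts a sample cross-moment of instruments and regressors. For a scalar random walk with standard normal increments this is $n^{-1}\sum_tu_tw_t$, which has the random limit $(1+\chi_1^2)/2$.

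Second, bounding the error in $\mathbf A^h$ by the norm of the error in $\mathbf A$ costs a factor $h$. With root-$n$ estimates, this confines the analysis to $h=o(\sqrt n)$.

Third, different contrasts have different precision. If a random walk is fitted with two lags, the two elements of $\beta_{1,h}$ have variances of order $h/n$ and $1/n$. A Wald test therefore needs a remainder that is small relative to the standard error of every contrast.

## 3 Two-stage estimation

### 3.1 Identification

Let $\Sigma_u=\mathbb E u_tu_t'$, $\Omega=I_p\otimes\Sigma_u$ and $\Phi=(J',\mathbf AJ',\dots,\mathbf A^{p-1}J')$. The inverse $M=\Phi^{-1}$ is block upper triangular and Toeplitz, with first block row $(I,-A_1,\dots,-A_{p-1})$. With $U_t=(u_t',\dots,u_{t-p+1}')'$, we have $W_t=\mathbf A^pW_{t-p}+\Phi U_t$. Hence $\Sigma_{UW}=\mathbb E U_tW_t'=\Omega\Phi'$, whatever the roots of the VAR. Define
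$$
G=(G_0,\dots,G_{p-1})=R\Sigma_{UW}^{-1}=RM'\Omega^{-1},\qquad k_W=\|\Sigma_{UW}^{-1}\|_\infty,
$$
where each $G_a$ is $p\times d$. Then $\beta_{1,h}=\mathbb E[GU_ty_{t+h}]$.

### 3.2 De-biased estimator

In the first stage, each equation is estimated by
$$
\hat\pi_r\in\arg\min_{\|\pi\|_2\le n}\Big\{\frac1n\sum_{t=1}^n(w_{t,r}-\pi'W_{t-1})^2+C_1\lambda^2\|\pi\|_0\Big\}.\tag{3.1}
$$
The fitted VAR gives residuals $\hat u_t$, plug-in values $\hat\beta_h$ and $\hat\psi_l$, and LP residuals
$$
\hat e_{t,h}=y_{t+h}-\hat\beta_h'W_t=\sum_{l<h}\hat\psi_l'\hat u_{t+h-l}.
$$
With $N=n-h-p+1$, the second stage is
$$
\hat\beta^{\rm de}_{1,h}=R\hat\beta_h+\frac1N\sum_{t=1}^N\sum_{a=0}^{p-1}\hat G_a\hat u_t\,\hat e_{t+a,h},\qquad \hat G=R\hat M'\hat\Omega^{-1}.\tag{3.2}
$$

Here $\hat\Omega=I_p\otimes\hat\Sigma_u$, where $\hat\Sigma_u$ is $n^{-1}\sum_t\hat u_t\hat u_t'$ with all entries of absolute value at most $C_2\lambda$ set to zero.

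The matrix $\hat M$ is $M$ with $A_a$ replaced by an estimate $\tilde A_a$, defined recursively. Number the components of (3.2) by $a=0,\dots,p-1$. Component $a$ involves only $\tilde A_1,\dots,\tilde A_a$, and at $h=1$ it estimates $(A_{a+1})_{ij}$. We compute it for all $(i,j)$ and threshold at $C_2\lambda$ to obtain $\tilde A_{a+1}$. These matrices are used only in $\hat M$.

**Remarks.**

(i) The estimator replaces the sample cross-moment of DW by its population value. This avoids the random limit in Section 2.2 without lag augmentation.

(ii) In a stable system with fixed $h$, the leading term of (3.2) is that of DW, apart from boundary terms. There is no loss of first-order efficiency.

(iii) The proofs use (3.1) only through $\|\hat\pi_r\|_2\le n$ and the first two bounds of Lemma A.3. Any estimator with these properties can replace it.

### 3.3 Robust inference from martingale increments

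Collect the terms of (3.2) by the date of their latest residual:
$$
\hat\xi_s=\sum_{a=0}^{p-1}\sum_{l=0}^{h-1}(\hat\psi_l'\hat u_s)\,\hat G_a\hat u_{s-h-a+l}\,\mathbf 1\{1\le s-h-a+l\le N\}.
$$
Then $\hat\beta^{\rm de}_{1,h}=R\hat\beta_h+N^{-1}\sum_{s=1}^n\hat\xi_s$. The same expression without hats, $\xi_s$, is a martingale difference whenever $u_t$ is. We therefore use
$$
\hat V_h=\frac1N\sum_s\hat\xi_s\hat\xi_s'\qquad\text{to estimate}\qquad V_h=\frac1N\sum_s\mathbb E\,\xi_s\xi_s' .
$$

For a unit vector $v\in\mathbb R^p$, let $\gamma=G'v=\Omega^{-1}MR'v$, with blocks $\gamma_a\in\mathbb R^d$. Define the *kernel* $K=K(\psi,\gamma)$ by
$$
K_m=\sum_{a:\ a<m\le h+a}\psi_{h+a-m}\gamma_a',\qquad 1\le m\le h+p-1 .\tag{3.3}
$$
For any array $B$ of this shape, put $\xi_s(B)=\sum_mu_s'B_mu_{s-m}\mathbf 1\{1\le s-m\le N\}$. Then $v'\xi_s=\xi_s(K)$.

## 4 Asymptotic properties

### 4.1 Assumptions

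The model, the dimension $d$, the maximal horizon $H$ and the indices $k,\kappa\ge1$ may depend on $n$. The results hold along every sequence of models that satisfies the assumptions with the same constants, and are uniform in that sense.

**Assumption 4.1 (Innovations).** The process $u_t$ is adapted to a filtration $(\mathcal F_t)$, and $W_0$ is $\mathcal F_0$-measurable.

(i) For all $x$, $\mathbb E[e^{x'u_t}\mid\mathcal F_{t-1}]\le e^{C\|x\|_2^2}$. Moreover $\mathbb E[u_tu_t'\mid\mathcal F_{t-1}]\succeq cI$ and $\mathbb Eu_tu_t'=\Sigma_u$.

(ii) For unit vectors $x_1,x_2$, all $n/2\le N\le n$ and all $1\le z\le\sqrt n$,
$$
\mathbb P\Big(\Big|\sum_{t=1}^Nx_1'(u_tu_t'-\Sigma_u)x_2\Big|>C\sqrt{nz}\Big)\le Ce^{-z}.
$$

(iii) The strong mixing coefficients of $u_t$ are bounded by a fixed sequence $\alpha(m)\to0$.

Part (i) makes $u_t$ a martingale difference. Part (ii) follows from the martingale Bernstein inequality when the conditional covariance is constant. In general it asks that the conditional covariances average out. Leverage effects are allowed.

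Put $L=H+p$. For $\delta\in\mathbb R^{dp}$, define
$$
\|\delta\|_n^2=\frac1n\sum_{t=0}^{n-1}(\delta'W_t)^2,\qquad T_m\delta=J(\mathbf A^m)'\delta,\qquad T\delta=(T_m\delta)_{0\le m<L}.
$$
Thus $T\delta$ lists the impulse responses of $\delta'W_t$.

**Assumption 4.2 (Dynamics).**

(i) *(Polynomial growth)* $\max_a\|A_a\|_2\le C$ and $\max_{m\le n}\|\mathbf A^m\|_2+\mathbb E\|W_0\|_2\le(dn)^C$.

(ii) *(Sparse equations)* We have $\pi_r=\pi_r^0+\pi_r^1$, where $\pi_r^0$ is the restriction of $\pi_r$ to at most $k$ coordinates. The remainders satisfy $\max_r|T\pi_r^1|_1\le C\kappa k\lambda$ and, w.p.a.1, $\max_r\|\pi_r^1\|_n\le C\varepsilon$.

(iii) *(Sparse instruments)* Every column $x$ of $\Sigma_u,A_1,\dots,A_{p-1}$ satisfies $\sum_r\min(1,|x_r|/\lambda)\le k$.

(iv) *(Spread of responses)* For all $\delta$, all $i,j\le d$, all $h\le H$ and all unit $v$,
$$
|T\delta|_1\le\kappa\|\delta\|_0^{1/2}|T\delta|_2,\qquad |K|_1+k_W|\psi|_{1,2}\le\kappa|K|_2 .\tag{4.1}
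$$

Part (i) takes the place of stability. Part (ii) is automatic when each equation has at most $k$ nonzero coefficients. Part (iv) defines $\kappa$, which the next result bounds.

**Proposition 4.1.** *Suppose that Assumption 4.1(i) holds and $\max_a\|A_a\|_2\le C$.*

*(i) (Any system) The inequalities (4.1) hold with $\kappa=Ck_W\sum_{m<L}\|\Psi_m\|_\infty$.*

*(ii) (Integrated systems) Suppose that $\sum_m\Psi_mz^m=P(z)Q(z)$ as power series, and that for some $k_Q,k_C\ge1$:*

- *each row of $P(z)$ has at most $C$ nonzero entries, whose coefficients are bounded by $C$;*
- *$\sum_m\|Q_m\|_\infty\le k_Q$, and the spectral norms of the coefficients of $Q(z)^{-1}$ sum to at most $C$;*
- *each column of $A_1,\dots,A_{p-1}$ has at most $k_C$ nonzero entries.*

*Then (4.1) holds with $\kappa=Ck_Wk_Q\sqrt{k_CH}$.*

*(iii) (Stable systems) Let Assumption 4.1(i) hold for all $t\in\mathbb Z$, and let $w_t$ be the causal solution. Suppose, as in DW, that $\|\mathbf A^m\|_2\le C\varphi^m$ and $\|\mathbf A^m\|_\infty\le Ck_A\varphi^m$ for a fixed $\varphi<1$. Suppose that $\sum_r|x_r|^\mu\le k_A$ for all rows and columns $x$ of $\mathbf A$, and that $\sum_r|x_r|^{\mu_u}\le k_U$ for all rows of $\Sigma_u$, where $\mu,\mu_u\in[0,1)$. Then Assumption 4.2 holds with*
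$$
\kappa=Ck_Wk_A,\qquad k=\lceil k_A\lambda^{-\mu}+k_U\lambda^{-\mu_u}\rceil .
$$

The leading example of part (ii) is a lag polynomial $B(z)(I-\Lambda z)$, where $Q(z)=B(z)^{-1}$ is a stable filter and $\Lambda$ is block diagonal, with blocks of bounded size and bounded powers. Diagonal $\Lambda$ with entries in $[-1,1]$ gives a high-dimensional version of the parameter space of Montiel Olea and Plagborg-Møller (2021). Larger blocks add cointegration and seasonal roots. The number of unit or near-unit roots is unrestricted.

### 4.2 Theoretical results

**Condition 4.1.** $\rho_n:=\kappa k\ell/\sqrt n\to0$ and $Hk\ell/n\to0$.

In Proposition 4.1(ii) with bounded $k_W,k_Q,k_C$, this condition is (1.1). In Proposition 4.1(iii) with fixed $H$, it reads
$$
k_W\sqrt\ell\,\big(k_A^2\lambda^{1-\mu}+k_Ak_U\lambda^{1-\mu_u}\big)\to0 .
$$
With tail indices $\nu_n=\tilde\nu_n=\ell$, the first part of the growth condition in DW requires the same expression with $k_Uk_A^{3.5}$ in place of $k_A^2$.

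**Theorem 4.1 (Uniform inference).** *Suppose that Assumptions 4.1 and 4.2 and Condition 4.1 hold, and that $C_1,C_2$ are sufficiently large constants.*

*(i) W.p.a.1, simultaneously for all $i,j\le d$, $h\le H$ and $v\in\mathbb R^p$,*
$$
\Big|\sqrt N\,v'(\hat\beta^{\rm de}_{1,h}-\beta_{1,h})-\frac1{\sqrt N}\sum_sv'\xi_s\Big|+\Big\{\frac1N\sum_s(v'\hat\xi_s-v'\xi_s)^2\Big\}^{1/2}\le C\rho_n(v'V_hv)^{1/2}.
$$

*(ii) Along any deterministic sequence $(i,j,h,v)$ with $h\le H$ and $v\ne0$,*
$$
\frac{\sqrt N\,v'(\hat\beta^{\rm de}_{1,h}-\beta_{1,h})}{(v'\hat V_hv)^{1/2}}\xrightarrow{d}\mathcal N(0,1),\qquad
N(\hat\beta^{\rm de}_{1,h}-\beta_{1,h})'\hat V_h^{-1}(\hat\beta^{\rm de}_{1,h}-\beta_{1,h})\xrightarrow{d}\chi^2_p .
$$

*(iii) If also $\ell^4=o(n)$, then for every $\eta>0$, w.p.a.1,*
$$
\max_{i,j\le d}\ \max_{h\le H}\ \max_{a}\ \frac{\sqrt N\,|(\hat\beta^{\rm de}_{1,h}-\beta_{1,h})_a|}{(\hat V_h)_{aa}^{1/2}}\le\sqrt{(2+\eta)\log(d^2H\ell)} .
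$$

Suppose that a link is drawn whenever one of its $p$ $t$-statistics exceeds the critical value in part (iii). Then, w.p.a.1, the network contains no false link at any horizon.

We next show that (1.1) cannot be improved. Let $\mathcal P_n$ be the class of VAR(1) models, with i.i.d. Gaussian innovations independent of $w_0$, such that:

- the rows of $A_1$ and $\Sigma_u$ have at most $k$ nonzero entries;
- the eigenvalues of $\Sigma_u$ lie in $[1/2,2]$;
- $\sup_m\|A_1^m\|_2\le3$ and $\mathbb E\|w_0\|_2\le(dn)^2$;
- (4.1) holds with $\kappa=16\sqrt H$.

The target is $\beta=(A_1^H)_{21}$. Say that *Gaussian inference is possible* if there are statistics $\tilde\beta$ and $\tilde s>0$ and a constant $C$ such that, uniformly over $\mathcal P_n$,
$$
(\tilde\beta-\beta)/\tilde s\xrightarrow{d}\mathcal N(0,1),\qquad\mathbb P\big(\tilde s\le C\sqrt{H/n}\big)\to1 .
$$

**Theorem 4.2 (Sharp horizon limit).** *Let $d\to\infty$, $3\le k\le d^{1/3}$ and $H\le n$.*

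*(i) If $Hk^{3/2}\log d\le n$, then*
$$
\liminf_n\ \inf_{\tilde\beta}\ \sup_{\mathbb P\in\mathcal P_n}\mathbb P\Big(|\tilde\beta-\beta|\ge\frac{Hk\log d}{200\,n}\Big)\ge\frac12 .
$$

*(ii) Gaussian inference is possible if $H(k\ell)^2=o(n)$, and only if $H(k\log d)^2=o(n)$. When $d\ge n^c$, the two conditions coincide.*

In fixed dimension, LP inference under unit roots is valid for $h=o(n)$. Theorem 4.2 shows that high dimension divides this range by $(k\log d)^2$.

## 5 Conclusion

Two-stage inference on high-dimensional Granger causality requires neither stability nor a fixed horizon. A single estimator and covariance formula cover stable and integrated systems, and allow all links to be tested jointly. On the class $\mathcal P_n$, the admissible range of horizons is the largest possible. We do not claim that the dependence on $k_W$ is optimal. Heavier tails, data-driven tuning constants and finite-sample performance are not addressed here.

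# Appendix

## A.1 Guide to the appendix

Section A.2 proves the results of Section 4. The lemmas it uses are stated in Section A.3 and proved in Section A.4. Throughout, $n$ is large.

We use the following facts repeatedly. The matrices $M,\Phi,\Omega,\Omega^{-1}$ have bounded spectral norms. Hence, for unit $v$,
$$
\|\gamma\|_2\asymp1,\qquad\|\gamma\|_1\lesssim k_W,\qquad c\le\|\Sigma_u^{-1}\|_1\le k_W,\qquad|T\delta|_2\ge\|\Phi'\delta\|_2\ge c\|\delta\|_2 .\tag{A.1}
$$
Taking $h=1$ in (4.1) gives $k_W\lesssim\kappa$. Under Condition 4.1 we have $N/n\to1$ and $\kappa k\lambda\to0$, and $k\ell$ is of smaller order than both $\sqrt n$ and $n/L$.

For a kernel $B$ at horizon $h$, define the random seminorm
$$
[\![B]\!]=\Big|N^{-1/2}\sum_s\xi_s(B)\Big|+\Big\{N^{-1}\sum_s\xi_s(B)^2\Big\}^{1/2}.
$$
We write $\xi_s(B)=u_s'g_s$, where $g_s=\sum_mB_mu_{s-m}\mathbf 1\{1\le s-m\le N\}$ is predictable. Assumption 4.1(i) gives $\mathbb E[\xi_s(B)^2\mid\mathcal F_{s-1}]\asymp\|g_s\|_2^2$ and $\sum_s\mathbb E\|g_s\|_2^2\asymp N|B|_2^2$. In particular,
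$$
v'V_hv\asymp|K|_2^2 .\tag{A.2}
$$

## A.2 Proofs of main results

### Proof of Proposition 4.1

By (3.3), $K_{h+a}$ equals $\iota_i\gamma_a'$ plus terms $\psi_{\bar a-a}\gamma_{\bar a}'$ with $a<\bar a<p$. Since $\|\psi_l\|_2\le C$ for $l<p$, backward induction on $a$ gives $|K|_2\ge c\|\gamma\|_2\ge c$. Also $(T_m\delta)'=\sum_a\delta_a'\Psi_{m-a}$, where the $\delta_a$ are the blocks of $\delta$ and $\Psi_m=0$ for $m<0$.

*Part (i).* Let $\bar\Psi=\sum_{m<L}\|\Psi_m\|_\infty$. Then $|T\delta|_1\le\bar\Psi\|\delta\|_1$, $|\psi|_{1,2}\le|\psi|_1\le\bar\Psi$ and $|K|_1\le\bar\Psi\|\gamma\|_1$. The claim follows from (A.1).

*Part (ii).* The sequence $(T_m\delta)'$ has generating function $\zeta(z)'Q(z)$, where $\zeta(z)'=\sum_az^a\delta_a'P(z)$ has at most $C\|\delta\|_0$ nonzero components. Apply Young's inequality with $Q$, then Cauchy–Schwarz, then Young's inequality with $Q^{-1}$. For every $q\ge1$ this gives
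$$
\sum_{m<q}\|T_m\delta\|_1\lesssim k_Q\sqrt{q\|\delta\|_0}\Big(\sum_{m<q}\|\zeta_m\|_2^2\Big)^{1/2}\lesssim k_Q\sqrt{q\|\delta\|_0}\Big(\sum_{m<q}\|T_m\delta\|_2^2\Big)^{1/2}.\tag{A.3}
$$
The case $q=L$ is the first inequality in (4.1).

Young's inequality also gives $|\psi|_{1,2}\lesssim k_Q\sqrt h$. The lags $m<p$ contribute at most $Ck_W|\psi|_{1,2}$ to $|K|_1$. Since $|K|_2\ge c$, only the lags $m\ge p$ remain.

Write $K_m=K_m^\circ\Sigma_u^{-1}$, where $K^\circ=K(\psi,x)$ and $x=MR'v$. The blocks $x_a$ are supported on a common set of at most $pk_C$ coordinates. For a coordinate $b$ in this set and $0\le q<h$, column $b$ of $K^\circ_{h+p-1-q}$ equals $T_q\delta$, where $\delta_{p-1-a}=x_{a,b}\iota_i$. This $\delta$ has at most $p$ nonzero entries. By (A.3) and Cauchy–Schwarz over $b$,
$$
|(K_m)_{m\ge p}|_1\le k_W|(K^\circ_m)_{m\ge p}|_1\lesssim k_Wk_Q\sqrt{k_Ch}\,|K^\circ|_2\lesssim k_Wk_Q\sqrt{k_Ch}\,|K|_2 .
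$$

*Part (iii).* Assumption 4.2(i) is immediate. Assumption 4.2(iv) follows from part (i), and Assumption 4.2(iii) follows from $\min(1,x)\le x^\mu$.

Let $\pi_r^0$ keep the entries of $\pi_r$ that exceed $\lambda$ in absolute value. Then $\|\pi_r^0\|_0\le k$, $\|\pi_r^1\|_1\le k\lambda$ and $\|\pi_r^1\|_2\le\varepsilon$. Hence $|T\pi_r^1|_1\lesssim k_Ak\lambda$.

For fixed $x$ and $m$, a Chernoff bound gives $\sum_{t=0}^{n-1}(x'u_{t-m})^2\le C(n+m)\|x\|_2^2$, except with probability $e^{-n-m}$. Take $x=T_m\pi_r^1$ and a union bound over $r$ and $m$. By Minkowski's inequality, w.p.a.1,
$$
\max_r\|\pi_r^1\|_n\lesssim\sum_m\varphi^m(1+m/n)^{1/2}\varepsilon\lesssim\varepsilon .\qquad\square
$$

### Proof of Theorem 4.1

By homogeneity, take $\|v\|_2=1$.

*Step 1: the instruments and part (i).* Let $x$ satisfy the bound in Assumption 4.2(iii). Suppose it is estimated with entrywise error at most $C_2\lambda/2$ and then thresholded at $C_2\lambda$. The error in entry $r$ is then at most $\min(|x_r|,3C_2\lambda/2)$. Thus the $\ell_1$ error is $O(k\lambda)$ and the $\ell_2$ error is $O(\varepsilon)$.

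By Lemma A.4(c), these bounds hold for all columns of $\hat\Sigma_u$, which is therefore invertible. Suppose that they also hold for $\tilde A_1,\dots,\tilde A_a$, and let $v$ be supported on components $0,\dots,a$. For $\hat\gamma=\hat G'v$,
$$
\Omega(\hat\gamma-\gamma)=(\Omega-\hat\Omega)\hat\gamma+(\hat M-M)R'v .
$$
Hence $\|\hat\gamma\|_1\lesssim k_W+k_Wk\lambda(\|\hat\gamma\|_1+1)$, which gives $\|\hat\gamma\|_1\lesssim k_W$. It follows that
$$
\|\Omega(\hat\gamma-\gamma)\|_1\lesssim k_Wk\lambda,\qquad\|\Omega(\hat\gamma-\gamma)\|_2\lesssim k_W\varepsilon .\tag{A.4}
$$

Apply Lemma A.5 to component $a$ at $h=1$, where $|K|_2=\|\gamma\|_2\le C$. Bound the leading term by Lemma A.2 with $z=3\ell$. W.p.a.1, all $d^2$ errors are at most $(C_3+o(1))\lambda$, where $C_3$ does not depend on $C_2$. If $C_2>2C_3$, the column bounds therefore hold for $\tilde A_{a+1}$.

By induction from $a=0$, (A.4) holds for all $j$ and $v$. Part (i) follows from Lemma A.5 and (A.2).

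*Step 2: part (ii).* Let $X_s=\xi_s(K)/|K|_2$, and let $g_s$ correspond to this normalized kernel. Assumption 4.1(i) and Lemma A.1(b) give $\mathbb EX_s^8\le C$. Since $X_s$ is a function of $u_{s-L+1},\dots,u_s$, the covariance inequality for mixing sequences yields
$$
\operatorname{Var}\Big(N^{-1}\sum_sX_s^2\Big)\lesssim\frac Ln+\frac1n\sum_{m\le n}\alpha(m)^{1/2}\to0 .
$$
Moreover, $N^{-1}\sum_s\mathbb EX_s^2\asymp1$ and $\mathbb E\max_sX_s^2/N\to0$.

A martingale difference array $Y_{ns}$ with $\mathbb E\max_sY_{ns}^2\to0$ and $\sum_sY_{ns}^2\to_p1$ has an asymptotically standard normal sum (McLeish, 1974, Theorem 2.3). Together with part (i), this gives
$$
\frac{\sqrt N\,v'(\hat\beta^{\rm de}_{1,h}-\beta_{1,h})}{(v'V_hv)^{1/2}}\xrightarrow{d}\mathcal N(0,1),\qquad\frac{v'\hat V_hv}{v'V_hv}\to_p1
$$
for every deterministic sequence $v$.

The matrix $V_h$ is positive definite by (4.1) and (A.2). Take $v=V_h^{-1/2}x$ with $x$ fixed. The Cramér–Wold device gives $\sqrt NV_h^{-1/2}(\hat\beta^{\rm de}_{1,h}-\beta_{1,h})\to_d\mathcal N(0,I_p)$. Polarization gives $V_h^{-1/2}\hat V_hV_h^{-1/2}\to_pI_p$. The Wald limit follows.

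*Step 3: part (iii).* Put $S_1=\sum_sX_s$ and $S_2=\sum_sX_s^2$. For $L\le s\le N+1$, all lags enter $g_s$. For these dates, $\mathbb E[X_s^2\mid\mathcal F_{s-L}]\ge c$ and $\mathbb E[X_s^4\mid\mathcal F_{s-L}]\le C$. Lemmas A.1 and A.2 and a union bound show that, w.p.a.1, all $pd^2H$ statistics satisfy
$$
cn\le S_2\le Cn\ell,\qquad\sum_s\|g_s\|_2^3\le\max_s\|g_s\|_2\sum_s\|g_s\|_2^2\le Cn\sqrt\ell .\tag{A.5}
$$
The inequality $e^{x-x^2/2}\le1+x+|x|^3$ implies, for each real $\theta$,
$$
\mathbb E\exp\Big(\theta S_1-\theta^2S_2/2-C|\theta|^3\sum_s\|g_s\|_2^3\Big)\le1 .
$$

Let $z^2=(2+\eta/2)\log(d^2H\ell)$, and fix $\eta_1\in(0,1)$ with $(1+\eta/4)(1-\eta_1^2)\ge1$. There is a symmetric geometric grid of $O(\log\ell)$ values of $\theta$, each $O(\lambda)$, such that on (A.5) one of them satisfies $|\theta|\sqrt{S_2}/z\in[1-\eta_1,1]$.

If $|S_1|>z\sqrt{S_2}$, this value, taken with the sign of $S_1$, gives
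$$
\theta S_1-\theta^2S_2/2\ge z^2(1-\eta_1^2)/2\ge\log(d^2H\ell).
$$
The cubic term is $O(\ell^2/\sqrt n)=o(1)$. By Markov's inequality, the probability that (A.5) holds and some statistic has $|S_1|>z\sqrt{S_2}$ is $O(\log\ell/\ell)$. By part (i) and (A.5), all feasible statistics are then at most $z(1+o(1))$. $\square$

### Proof of Theorem 4.2

*Step 1: construction.* Choose an integer $1\le q\le k-2$ and a number $a>0$ with
$$
an\le\frac{q\log d}8,\qquad aH\sqrt q\le\frac18 .\tag{A.6}
$$
Let $w_{0,1}=w_{0,2}=0$, and let $w_{0,3},\dots,w_{0,d}$ be i.i.d. $\mathcal N(0,1/a)$. Under $\mathbb P_0$, set $A_1=\Sigma_u=I$.

For $S\subset\{3,\dots,d\}$ with $|S|=q$, put $\nu=(\iota_1+\iota_2)/\sqrt2$ and $\nu_S=q^{-1/2}\sum_{r\in S}\iota_r$. Under $\mathbb P_S$, set
$$
A_1=I+a\nu(\nu_S-\nu)',\qquad\Sigma_u=I-a\nu\nu' .
$$
Then $A_1^m=I+\{1-(1-a)^m\}\nu(\nu_S-\nu)'$. Thus $\beta=0$ under $\mathbb P_0$, while under every $\mathbb P_S$,
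$$
\beta=\beta_*:=-\{1-(1-a)^H\}/2\le-aH/4 .
$$

We check that these models lie in $\mathcal P_n$. For $m\le H$, (A.6) gives $\|A_1^m\|_\infty\le2$ and $\|A_1^m-I\|_2\le1/2$. Hence
$$
|T\delta|_1\le2L\|\delta\|_1,\qquad|T\delta|_2\ge\sqrt L\|\delta\|_2/2,\qquad|\psi|_1\le2h,\qquad|\psi|_2\ge\sqrt h/2 .
$$
Also $K_m=\psi_{h-m}\gamma'$, with $1\le\|\gamma\|_2\le\|\gamma\|_1\le k_W\le2$. So (4.1) holds with $\kappa=16\sqrt H$. Next, $\mathbb E\|w_0\|_2\le\sqrt{d/a}\le(dn)^2$ for the values of $a$ used below. The other requirements are immediate.

*Step 2: the series $\nu'w_t$ remains a random walk.* Let $X_t=\nu'(w_t-w_{t-1})$ and $Z_t=(\nu_S-\nu)'w_t$. Under $\mathbb P_S$,
$$
X_t=aZ_{t-1}+\nu'u_t,\qquad Z_t=(1-a)Z_{t-1}+\nu_S'u_t-\nu'u_t .
$$
Suppose that $Z_{t-1}\sim\mathcal N(0,1/a)$ is independent of $X_1,\dots,X_{t-1}$, as it is for $t=1$. Then
$$
\operatorname{Var}X_t=a+(1-a)=1,\qquad\operatorname{Var}Z_t=\frac{(1-a)^2}a+2-a=\frac1a,\qquad\operatorname{Cov}(X_t,Z_t)=0 .
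$$
By induction, $X=(X_1,\dots,X_n)'\sim\mathcal N(0,I_n)$.

*Step 3: the alternatives cannot be detected.* For $r\ge3$, let $Y_r=(\sqrt a\,w_{0,r},u_{1,r},\dots,u_{n,r})'$, and put $Y_S=q^{-1/2}\sum_{r\in S}Y_r$. The data are equivalent to $X$, the vectors $Y_r$ and the increments of $w_{t,1}-w_{t,2}$. Under every model, the $Y_r$ are independent standard normal vectors. The last increments are independent of the rest and have the same law under every model.

Under $\mathbb P_0$, $X$ is independent of the $Y_r$. Under $\mathbb P_S$, $X$ is the sum of $BY_S$ and a unit lower triangular transformation of $(\nu'u_t)_{t\le n}$, where the matrix $B$ does not depend on $S$. By Step 2, the conditional covariance of $X$ is $I-BB'$. The singular values $\tau_t$ of $B$ therefore satisfy
$$
\prod_t(1-\tau_t^2)=(1-a)^n .
$$

Rotate coordinates so that $B$ is diagonal. By Mehler's formula, the likelihood ratio is
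$$
\mathcal L_S=\frac{d\mathbb P_S}{d\mathbb P_0}=\prod_{t=1}^n\sum_{m\ge0}\frac{\tau_t^m}{m!}\mathrm{He}_m(X_t)\mathrm{He}_m(Y_{S,t}),
$$
where $\mathrm{He}_m$ are the Hermite polynomials. For two sets $S$ and $\bar S$, the correlation of $Y_{S,t}$ and $Y_{\bar S,t}$ is $\varrho=|S\cap\bar S|/q$. Hermite orthogonality, the inequality $1-\varrho x\ge(1-x)^\varrho$ and (A.6) give
$$
\mathbb E_0\mathcal L_S\mathcal L_{\bar S}=\prod_t(1-\varrho\tau_t^2)^{-1}\le(1-a)^{-n\varrho}\le e^{2an\varrho}\le d^{|S\cap\bar S|/4}.
$$

Let $\bar{\mathbb P}$ be the uniform mixture of the $\mathbb P_S$. A uniformly drawn $\bar S$ contains $m$ given indices with probability at most $\{q/(d-2)\}^m$. Since $q\le d^{1/3}$,
$$
1+\chi^2(\bar{\mathbb P},\mathbb P_0)\le\Big(1+\frac{qd^{1/4}}{d-2}\Big)^q\to1 .
$$
The total variation distance between $\bar{\mathbb P}$ and $\mathbb P_0$ therefore tends to zero.

*Step 4: part (i).* Take $q=k-2\ge k/3$ and $a=q\log d/(8n)$. Then (A.6) holds and $|\beta_*|\ge Hk\log d/(96n)$. No estimate is within $Hk\log d/(200n)$ of both $0$ and $\beta_*$. By Step 3, the error probabilities under $\mathbb P_0$ and $\bar{\mathbb P}$ sum to at least $1-o(1)$.

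*Step 5: part (ii).* Sufficiency follows from Theorem 4.1 and Step 2 of its proof, because $V_H\asymp|K|_2^2\lesssim H$ on $\mathcal P_n$.

For necessity, suppose that $H(k\log d)^2\ge c_0n$ along a subsequence. Take
$$
q=\min\big(k-2,\lceil\sqrt{n/H}\,\rceil\big),\qquad a=c_1/\sqrt{Hn}.
$$
For a small constant $c_1$, (A.6) holds, and $\beta_*\le-(c_1/4)\sqrt{H/n}$.

If Gaussian inference were possible, then $\mathbb P_0(\tilde\beta\le0)\to1/2$ and $\bar{\mathbb P}(\tilde\beta\le\beta_*)\to1/2$. Step 3 would give $\mathbb P_0(\beta_*<\tilde\beta\le0)\to0$. But this probability is at least $\mathbb P_0\{-c_1/(4C)<\tilde\beta/\tilde s\le0\}-o(1)$, which has a positive limit. $\square$

## A.3 Auxiliary lemmas

The assumptions of Theorem 4.1 are in force. Set $\mathcal F_t=\mathcal F_0$ for $t<0$. Let $\Delta_r=\hat\pi_r-\pi_r$, and let $D_m$ be the $d\times d$ matrix with rows $(T_m\Delta_r)'$.

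**Lemma A.1.** *Let $\mathcal I\subset\{1,\dots,n\}$.*

*(a) If $Y_t$ is adapted and $\mathbb E[e^{Y_t}\mid\mathcal F_{t-L}]\le1$ on $\mathcal I$, then $\mathbb P(\sum_{t\in\mathcal I}Y_t\ge Lz)\le e^{-z}$.*

*(b) Let $g_t=\sum_{0\le m<\min(L,t)}B_{t,m}u_{t-m}$, where the $B_{t,m}$ are deterministic and $|(B_{t,m})_m|_2\le1$. Then*
$$
\mathbb E[e^{c\|g_t\|_2^2}\mid\mathcal F_{t-L}]\le e,\qquad\mathbb P\Big(\sum_{t\le n}\|g_t\|_2^2>Cn\Big)\le e^{-n/L}.
$$

*(c) Let $X_t$ be adapted and $|\mathcal I|\ge n/2$. Suppose that $\mathbb E[X_t^2\mid\mathcal F_{t-L}]\ge c$ and $\mathbb E[X_t^4\mid\mathcal F_{t-L}]\le C(\mathbb E[X_t^2\mid\mathcal F_{t-L}])^2$ on $\mathcal I$. Then $\mathbb P(\sum_{t\in\mathcal I}X_t^2<c'n)\le e^{-c'n/L}$ for a constant $c'>0$.*

**Lemma A.2.** *For a deterministic kernel $B$ and $\ell\le z\le n/L$, we have $\mathbb P([\![B]\!]>C\sqrt z\,|B|_2)\le5e^{-z}$.*

**Lemma A.3.** *W.p.a.1, for all $r$,*
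$$
\|\hat\pi_r\|_0\lesssim k,\qquad\|\Delta_r\|_n\lesssim\varepsilon,\qquad|T\Delta_r|_2\lesssim\varepsilon,\qquad|T\Delta_r|_1\lesssim\kappa k\lambda .
$$

The third bound controls the propagated error over all $L$ periods with no factor of $L$. This is what permits long horizons.

**Lemma A.4.** *W.p.a.1, the following hold for all $h\le H$, all coordinates $r,b$, all $0\le q<L$ and all $1\le m,\bar m<h+p$.*

*(a) $[\![B]\!]\lesssim\sqrt{k\ell}\,|B|_2$ for each of the two kernels*
$$
B_m=(T_{\bar m-m-1}\Delta_r)\iota_b'\,\mathbf 1\{m<\bar m\},\qquad B_m=(T_q\Delta_r)\iota_b'\,\mathbf 1\{m=\bar m\}.
$$

*(b) $\big\|N^{-1}\sum_{t=1}^N(\hat u_{t+m}\hat u_t'-u_{t+m}u_t')+D_{m-1}\Sigma_u\big\|_{\max}\lesssim\varepsilon^2$.*

*(c) $\|n^{-1}\sum_t\hat u_t\hat u_t'-\Sigma_u\|_{\max}\lesssim\lambda$.*

*(d) $\{N^{-1}\sum_{t=1}^N(\hat u_{t+m,r}\hat u_{t,b}-u_{t+m,r}u_{t,b})^2\}^{1/2}\lesssim k\ell/\sqrt n$.*

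**Lemma A.5.** *W.p.a.1, the following holds for all $i,j$, all $h\le H$ and all unit $v$. If $\hat\gamma=\hat G'v$ satisfies (A.4), then the left side of the inequality in Theorem 4.1(i) is at most $C\rho_n|K|_2$.*

## A.4 Proofs of lemmas

### Proof of Lemma A.1

(a) Split $\mathcal I$ into residue classes modulo $L$. By iterated expectations, the exponential of each class sum has mean at most one. Convexity gives $\mathbb E\exp(L^{-1}\sum_tY_t)\le1$. Now apply Markov's inequality.

(b) Given $\mathcal F_{t-L}$, coordinate $r$ of $g_t$ is sub-Gaussian with variance proxy $C\omega_r$, where $\sum_r\omega_r\le1$. Thus $\mathbb E[\exp(cg_{t,r}^2/\omega_r)\mid\mathcal F_{t-L}]\le e$ whenever $\omega_r>0$. Jensen's inequality with weights $\omega_r$ gives the first claim. For the second, apply (a) to $c\|g_t\|_2^2-1$.

(c) Let $I_t=\mathbf 1\{X_t^2\ge c/2\}$. The Paley–Zygmund inequality gives $\mathbb E[I_t\mid\mathcal F_{t-L}]\ge c_0:=1/(4C)$. Apply (a) to $Y_t=c_0/2-I_t$ with $Lz=c_0n/8$. $\square$

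### Proof of Lemma A.2

Let $|B|_2=1$. By Lemma A.1(b), $\sum_s\|g_s\|_2^2\le Cn$ except with probability $e^{-z}$.

The variable $\exp(\theta\sum_su_s'g_s-C\theta^2\sum_s\|g_s\|_2^2)$ has mean at most one. Taking $\theta=\pm\sqrt{z/n}$ gives $|\sum_su_s'g_s|\le C\sqrt{nz}$, except with further probability $2e^{-z}$.

Finally, $|u_s'g_s|\le C\sqrt z\|g_s\|_2$ for all $s$, except with probability $2ne^{-2z}\le2e^{-z}$. This bounds the second term of $[\![B]\!]$. $\square$

### Proof of Lemma A.3

By Assumption 4.2(i) and Markov's inequality, w.p.a.1,
$$
\max_{m,t\le n}\|\mathbf A^mW_t\|_2\le(dn)^C .\tag{A.7}
$$
Let $\mathcal D_s$ be the union of all subspaces spanned by one vector $\pi_r^1$ and at most $s$ coordinate vectors. It is covered by $d(dp)^s$ such subspaces, each of dimension at most $s+1$.

*Step 1: a self-normalized bound.* Theorem 1 of Abbasi-Yadkori et al. (2011) states the following. Let $X_t$ be predictable vectors, let $\zeta_t$ be adapted and conditionally $\sigma$-sub-Gaussian, and let $\Gamma_\tau=\Gamma_0+\sum_{t\le\tau}X_tX_t'$ with $\Gamma_0\succ0$ deterministic. With probability at least $1-e^{-z}$, for all $\tau$,
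$$
\Big\|\Gamma_\tau^{-1/2}\sum_{t\le\tau}\zeta_tX_t\Big\|_2^2\le\sigma^2\{\log(\det\Gamma_\tau/\det\Gamma_0)+2z\}.
$$

Take $\zeta_t=u_{t+q,b}$, $\Gamma_0=n^{-2}I$ and $z=Cs\ell$. Let $X_t$ be the projection of $\mathbf A^mW_{t-1}$ on one of the subspaces, in orthonormal coordinates. On (A.7), the logarithm is $O(s\ell)$.

A union bound over $s$, the subspaces, $b$, $m$ and $q$, followed by Cauchy–Schwarz, gives w.p.a.1
$$
\Big|\frac1n\sum_{t=1}^\tau u_{t+q,b}\,\delta'\mathbf A^mW_{t-1}\Big|\le C\lambda\sqrt s\Big[\Big\{\frac1n\sum_{t=1}^\tau(\delta'\mathbf A^mW_{t-1})^2\Big\}^{1/2}+\lambda\Big].\tag{A.8}
$$
This holds for all $s\ge1$, all $\delta\in\mathcal D_s$ with $\|\delta\|_2\le2n$, all $b$, all $0\le m,q\le n$ and all $\tau\le n-q$.

*Step 2: prediction error.* Let $\hat s=\|\hat\pi_r\|_0$. Compare the criterion (3.1) at $\hat\pi_r$ and at $\pi_r^0$, and apply (A.8) to $\hat\pi_r-\pi_r^0=\Delta_r+\pi_r^1$:
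$$
\|\Delta_r\|_n^2+C_1\lambda^2\hat s\le\|\pi_r^1\|_n^2+C_1\lambda^2k+C\lambda\sqrt{\hat s+k}\,\big(\|\Delta_r\|_n+\|\pi_r^1\|_n+\lambda\big).
$$
The last term is at most $\|\Delta_r\|_n^2/2+C'\lambda^2(\hat s+k)$, where $C'$ does not depend on $C_1$. For $C_1\ge2C'$, the first two bounds follow. From now on, fix $s\lesssim k$ such that $\mathcal D_s$ contains all $\Delta_r$ and all $\Delta_r+\pi_r^1$.

*Step 3: prediction error controls responses.* Fix $\delta$ with $|T\delta|_2=1$. For $t\ge L$,
$$
\delta'W_t=\delta'\mathbf A^LW_{t-L}+\sum_{m<L}(T_m\delta)'u_{t-m}.
$$
Given $\mathcal F_{t-L}$, the first term is a constant $x$. The second has mean zero, variance at least $c$ and fourth moment at most $C$. The conditional second moment of $\delta'W_t$ is therefore at least $x^2+c$, and the fourth is at most $8(x^4+C)$. Lemma A.1(c) gives $\|\delta\|_n\ge c$, except with probability $e^{-cn/L}$.

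By (A.1) and (A.7), $\|\delta\|_n\le(dn)^C|T\delta|_2$ for all $\delta$. The set $\{\delta\in\mathcal D_s:|T\delta|_2=1\}$ has a net of radius $c(dn)^{-C}/2$, in the norm $|T\cdot|_2$, with $e^{O(k\ell)}$ points. Since $k\ell=o(n/L)$, we obtain, w.p.a.1,
$$
|T\delta|_2\lesssim\|\delta\|_n\qquad\text{for all }\delta\in\mathcal D_s .
$$
This proves the third bound. By (4.1) and Assumption 4.2(ii),
$$
|T\Delta_r|_1\le\kappa\sqrt{\hat s+k}\,|T(\Delta_r+\pi_r^1)|_2+|T\pi_r^1|_1\lesssim\kappa k\lambda .\qquad\square
$$

### Proof of Lemma A.4

We use a covering argument. Let $\Lambda$ be a deterministic linear map, and let $F$ be a random seminorm on its range. Suppose that $\mathbb P(F(x)>|x|_2)\le Ce^{-C'k\ell}$ for each fixed $x$, where $C'$ is large. The unit sphere in the image of each subspace of $\mathcal D_s$ has a $1/2$-net with at most $5^{s+1}$ points. Hence, w.p.a.1,
$$
F(\Lambda\delta)\le2|\Lambda\delta|_2\qquad\text{for all }\delta\in\mathcal D_s .
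$$
This holds simultaneously for $(dn)^C$ pairs $(\Lambda,F)$, and it applies to $\delta=\Delta_r$.

(a) Apply the covering argument with Lemma A.2 and $z=C'k\ell$.

(b) Since $\hat u_{t,r}=u_{t,r}-\Delta_r'W_{t-1}$, entry $(r,b)$ of $\hat u_{t+m}\hat u_t'-u_{t+m}u_t'$ is
$$
(\Delta_r'W_{t+m-1})(\Delta_b'W_{t-1})-u_{t+m,r}\Delta_b'W_{t-1}-u_{t,b}\Delta_r'W_{t+m-1}.
$$
The first term averages to $O(\varepsilon^2)$ by Cauchy–Schwarz. So does the second, by (A.8). For the third, write
$$
\Delta_r'W_{t+m-1}=\Delta_r'\mathbf A^mW_{t-1}+\sum_{q=0}^{m-1}(T_{m-1-q}\Delta_r)'u_{t+q}.\tag{A.9}
$$

By Lemma A.1(b) and covering, the sum in (A.9) has root mean square $O(|T\Delta_r|_2)=O(\varepsilon)$ over $t\le N$. The left side also has root mean square $O(\varepsilon)$, because $t+m-1\le n-1$. The same is therefore true of $\Delta_r'\mathbf A^mW_{t-1}$.

Now multiply (A.9) by $u_{t,b}$ and average. There are three contributions.

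- The term $\Delta_r'\mathbf A^mW_{t-1}$ contributes $O(\varepsilon^2)$, by (A.8).
- The term $q=0$ contributes $(D_{m-1}\Sigma_u)_{rb}+O(\varepsilon^2)$, by Assumption 4.1(ii) with $z=C'k\ell$ and covering.
- The terms $q\ge1$ contribute $N^{-1}\sum_s\xi_s(B)$, where $B$ is the first kernel in (a) with $\bar m=m$. This is $O(\varepsilon^2)$.

(c) By (A.8) and Cauchy–Schwarz, replacing $\hat u_t$ by $u_t$ changes each entry by $O(\varepsilon^2)=o(\lambda)$. Then apply Assumption 4.1(ii) with $z=3\ell$.

(d) W.p.a.1, $\max_{t,r}|u_{t,r}|\lesssim\sqrt\ell$. Hence $\max_{t,r}|\hat u_{t,r}|\lesssim\sqrt\ell+\sqrt n\,\varepsilon\lesssim\sqrt{k\ell}$. Each coordinate of $\hat u_t-u_t$ has root mean square $O(\varepsilon)$, and $\varepsilon\sqrt{k\ell}=k\ell/\sqrt n$. $\square$

### Proof of Lemma A.5

We work on the events of Lemmas A.3 and A.4. By Lemma A.2 and a union bound, we may also assume that
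$$
[\![K(\psi,\Omega^{-1}\iota_b)]\!]\lesssim\sqrt\ell\,|\psi|_2\qquad\text{for all }i,\ h\le H,\ b\le dp .\tag{A.10}
$$
The rest of the proof is deterministic. Put $\hat K=K(\hat\psi,\hat\gamma)$ and $\omega=\max_r|T\Delta_r|_1$, so that $\omega\to0$. By (A.1) and (A.4), $\|\hat\gamma\|_1\lesssim k_W$.

*Step 1: responses.* The identity $\hat{\mathbf A}^l-\mathbf A^l=\sum_{q<l}\hat{\mathbf A}^q(\hat{\mathbf A}-\mathbf A)\mathbf A^{l-1-q}$ gives
$$
\hat\psi_l-\psi_l=\sum_{q<l}D_{l-1-q}'\hat\psi_q,\qquad f_a:=T_a(\hat\beta_h-\beta_h)=\sum_{l<h}\sum_r\hat\psi_{l,r}\,T_{h-1-l+a}\Delta_r ,\tag{A.11}
$$
for $0\le a<p$. By Young's inequality, $|\hat\psi|_{1,2}\le|\psi|_{1,2}+\omega|\hat\psi|_{1,2}$. Thus $|\hat\psi|_{1,2}\le2|\psi|_{1,2}$. Hölder's inequality in $l$ then yields
$$
\|f_a\|_1\lesssim\omega|\psi|_{1,2},\qquad\|f_a\|_2\le\sum_{l,r}|\hat\psi_{l,r}|\,\|T_{h-1-l+a}\Delta_r\|_2\lesssim\varepsilon|\psi|_{1,2}.\tag{A.12}
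$$

*Step 2: a kernel identity.* We claim that $\hat K-K=E^{(1)}+E^{(2)}-E^{(3)}$, where
$$
E^{(1)}=K(\psi,\hat\gamma-\gamma),\qquad E^{(2)}_m=\sum_{\bar m>m}D'_{\bar m-m-1}\hat K_{\bar m},\qquad E^{(3)}_m=\sum_{a=m}^{p-1}f_{a-m}\hat\gamma_a' .
$$
To verify this, substitute (3.3) in $E^{(2)}_m$ and use (A.11). The coefficient of $\hat\gamma_a'$ is $\hat\psi_{h+a-m}-\psi_{h+a-m}$ if $a<m\le h+a$. It is $f_{a-m}$ if $m\le a$, and zero otherwise. Thus $E^{(2)}-E^{(3)}=K(\hat\psi-\psi,\hat\gamma)$, as required.

*Step 3: the $\ell_1$ norm of $\hat K$.* Apply (4.1) with $v$ equal to the first coordinate vector, and with the index $j$ that maximizes $\|\Sigma_u^{-1}\iota_j\|_1$. This gives $\|\Sigma_u^{-1}\|_1|\psi|_1\lesssim\kappa|\psi|_2$. Therefore
$$
|E^{(1)}|_1\le|\psi|_1\|\Sigma_u^{-1}\|_1\|\Omega(\hat\gamma-\gamma)\|_1\lesssim(\kappa k\lambda)\,k_W|\psi|_{1,2}.
$$
Also $|E^{(2)}|_1\le\omega|\hat K|_1$ and $|E^{(3)}|_1\lesssim\omega k_W|\psi|_{1,2}$. Move $\omega|\hat K|_1$ to the left side and use (4.1):
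$$
|\hat K|_1+k_W|\psi|_{1,2}\lesssim\kappa|K|_2 .\tag{A.13}
$$

*Step 4: the seminorm of $\hat K-K$.* Expand $\Omega(\hat\gamma-\gamma)$ in coordinates. By (A.4) and (A.10),
$$
[\![E^{(1)}]\!]\lesssim k_Wk\lambda\sqrt\ell\,|\psi|_2 .
$$
The array $E^{(2)}$ is a linear combination of the first kernels in Lemma A.4(a), with coefficients $(\hat K_{\bar m})_{rb}$. Each of these kernels has $\ell_2$ norm $O(\varepsilon)$, so
$$
[\![E^{(2)}]\!]\lesssim\sqrt{k\ell}\,\varepsilon\,|\hat K|_1 .
$$
By (A.11), $E^{(3)}$ is a linear combination of the second kernels, with coefficients $\hat\psi_{l,r}\hat\gamma_{a,b}$. By (A.12),
$$
[\![E^{(3)}]\!]\lesssim\sqrt{k\ell}\,\varepsilon\,k_W|\psi|_{1,2}.
$$
Both $k\lambda\sqrt\ell$ and $\sqrt{k\ell}\,\varepsilon$ equal $k\ell/\sqrt n$. Hence (A.13) gives
$$
[\![\hat K-K]\!]\lesssim\rho_n|K|_2 .\tag{A.14}
$$

*Step 5: conclusion.* By Lemma A.4(b) and (A.11),
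$$
\frac1N\sum_sv'\hat\xi_s=\frac1N\sum_s\xi_s(\hat K)-\sum_af_a'\Sigma_u\hat\gamma_a+O(\varepsilon^2|\hat K|_1).
$$
The middle term cancels the plug-in error, because
$$
\sum_af_a'\Sigma_u\gamma_a=(\hat\beta_h-\beta_h)'\Phi\Omega\gamma=v'R(\hat\beta_h-\beta_h).
$$
By (A.4) and (A.12), replacing $\hat\gamma$ by $\gamma$ in that term costs $O(\varepsilon^2k_W|\psi|_{1,2})$. Using (A.13), we obtain
$$
\sqrt N\,v'(\hat\beta^{\rm de}_{1,h}-\beta_{1,h})=N^{-1/2}\sum_s\xi_s(\hat K)+O(\rho_n|K|_2).
$$
Lemma A.4(d) and Minkowski's inequality give
$$
\Big\{N^{-1}\sum_s\big(v'\hat\xi_s-\xi_s(\hat K)\big)^2\Big\}^{1/2}\lesssim\frac{k\ell}{\sqrt n}|\hat K|_1\lesssim\rho_n|K|_2 .
$$
By (A.14), $\xi_s(\hat K)$ may be replaced by $\xi_s(K)=v'\xi_s$ in both displays. $\square$
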